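# THREE MEMBERS SUFFICE FOR ABSOLUTE ENSEMBLE SAMPLING IN FINITE LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble sampling is run with a handful of persistently perturbed value estimates, yet its regret guarantees require ensembles that grow with the feature dimension and the number of episodes $K$. We determine what a constant number $m$ of members achieves in the absolute mode of ES-LSVI. The answer changes at $m=3$, the dimension in which random walks become transient. In every linear Markov decision process (MDP) with finitely many distinct features, the unmodified algorithm with three members has $\widetilde{\mathcal O}(\sqrt K)$ regret at any fixed confidence level. The hidden factor depends on the feature map and is polynomial for tabular MDPs. With one or two members, no choice of perturbation scale and truncation threshold gives this guarantee, even on three states. We also show that the optimally tuned worst-case expected regret has exponent exactly $m/(2m-1)$ for every $m\ge2$. The main tool is a small-ball inequality for adaptive least squares whose exponent, $m-2$, does not depend on the feature dimension.

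## 1 INTRODUCTION

Ensemble sampling explores by fitting several models to randomly perturbed data and following one of them at a time (Osband et al., 2016; Lu and Van Roy, 2017). Its perturbations are persistent: each is drawn once and stays with its observation. This makes the method incremental, but an unlucky draw can be corrected only by collecting more data.

Existing analyses guard against unlucky draws with a large ensemble. In linear bandits, Janz et al. (2026) use order $d\log K$ members and show that $d/2$ members can fail on the unit ball. For finitely many arms, Lee and Oh (2024) use order $\log K$ members per arm. Anonymous (2026) recently introduced **ES-LSVI** for linear MDPs. Its *absolute mode* adds the magnitude of a member's perturbation to a reference prediction, and it has $\sqrt K$ regret with order $d\log K$ members.

The absolute mode suggests a different question. Its analysis needs only the ensemble *average* to be optimistic, and a perturbation of either sign raises that average. Optimism can therefore fail only when all $m$ perturbations of some prediction are nearly zero at once, which means that a point in $\mathbb R^m$ is close to the origin. By Pólya's theorem, a random walk stays away from the origin in the long run exactly when $m\ge3$. *Are three members enough?*

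The analogy does not settle this. Unless the features are orthogonal, a least-squares prediction is not a random walk. It has a drift, and the agent's data collection can steer that drift toward the origin. We show that the threshold survives this steering. Our contributions are as follows.

- We prove that three members give $\widetilde{\mathcal O}(\sqrt K)$ regret in every linear MDP with finitely many distinct features. To our knowledge, this is the first such guarantee for a persistent ensemble whose size depends on neither $d$ nor $K$.
- We prove that two members do not suffice under any scale and threshold. For every constant $m$ we determine the exponent of the expected regret. For $m\ge3$ we also determine the dependence on the failure probability $\delta$, which is $\delta^{-1/(m-2)}$.
- We prove a time-uniform small-ball inequality for least squares under arbitrary adaptive sampling from a finite set. Its exponent is that of Brownian motion in $\mathbb R^m$.

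## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. The standard basis is $e_1,\dots,e_d$. The notation $\widetilde{\mathcal O}$ hides a constant and a power of $\log K$, both of which may depend on the feature map, the horizon and $m$. Theorem 1 makes this dependence explicit.

**Linear MDPs.** An MDP with horizon $H$ and deterministic rewards in $[0,1]$ is linear (Jin et al., 2020) if
$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$$
for a known map $\phi$ into $\mathbb R^d$. We assume $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$. In episode $k$ the agent receives an initial state $s_{k,1}$, which may depend on the entire past, and executes a policy $\pi_k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}).$$

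**Finite feature maps.** We assume throughout that $\phi$ takes finitely many values, as it does whenever the state and action spaces are finite. Let $\Psi$ consist of these values together with $e_1,\dots,e_d$, and let $N=|\Psi|$. Join two elements of $\Psi$ if they are not orthogonal, and call the connected components *blocks*. Different blocks are supported on disjoint sets of coordinates. Let $b\le N$ be the largest size of a block. A tabular MDP with $S$ states and $A$ actions has $N=d=SA$ and $b=1$.

## 3 ALGORITHM

We study ES-LSVI in the form analyzed by Anonymous (2026), with unit regularization and truncation thresholds in ratio two. The remaining parameters are the ensemble size $m$, the scale $\eta\ge0$ and the threshold $\alpha>0$.

**Persistent perturbations.** Let $\phi_{i,h}$ be the feature observed at step $h$ of episode $i$. Member $j$ draws $g_h^j\sim\mathcal N(0,\eta^2I_d)$ at initialization, and draws $\xi_{i,h}^j\sim\mathcal N(0,\eta^2)$ after each observation. Define
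$$\Lambda_{k,h}=I+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top,\qquad z_{k,h}^j=g_h^j+\sum_{i<k}\phi_{i,h}\xi_{i,h}^j .$$

**Least-squares value iteration.** Let $B_h=H-h+1$ and $\nu(u)=\min\{1,(2-2u/\alpha)_+\}$. Write $\phi=\phi(s,a)$ and $u=\|\phi\|_{\Lambda_{k,h}^{-1}}$. Starting from $V_{k,H+1}^j=0$, set
$$\begin{aligned}
\hat w_{k,h}^j&=\Lambda_{k,h}^{-1}\sum_{i<k}\phi_{i,h}\big[r_{i,h}+V_{k,h+1}^j(s_{i,h+1})\big],\\
\widetilde Q_{k,h}^j(s,a)&=\phi^\top\hat w_{k,h}^j+\big|\phi^\top\Lambda_{k,h}^{-1}z_{k,h}^j\big|,\\
Q_{k,h}^j(s,a)&=\nu(u)\,\widetilde Q_{k,h}^j(s,a)+(1-\nu(u))B_h,\qquad V_{k,h}^j(s)=\max_aQ_{k,h}^j(s,a).
\end{aligned}$$
After seeing $s_{k,1}$, the agent draws $J_k$ uniformly from $[m]$ and acts greedily with respect to $Q_{k,\cdot}^{J_k}$. Ties are broken in a fixed order. The *signed mode* omits the absolute value.

## 4 THEORETICAL RESULTS

### 4.1 Regret Bounds

For $\delta\in(0,1)$, define
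$$\iota=2\log\frac{4mNHK}{\delta},\qquad \beta=9H\sqrt{N\iota},\qquad \bar\beta=\beta+3\eta\sqrt{d\iota},\qquad L=10NH(2mb\iota)^{3b}.$$

**Theorem 1 (Three members suffice).** *Let $m\ge3$ and $\kappa=(L/\delta)^{1/(m-2)}$. Run the absolute mode with $\eta=2m\beta\kappa$ and $\alpha=1/\bar\beta$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le C\Big(m\kappa\,d\sqrt N\,H^2\iota^{3/2}\sqrt K+m^2\kappa^2d^2NH^4\iota^3\Big),$$
*where $C$ is a universal constant.*

**Discussion of Theorem 1.** For a fixed feature map and fixed $\delta$, the factor $\kappa$ is polylogarithmic in $K$. Three members therefore give $\widetilde{\mathcal O}(\sqrt K)$ regret in any dimension.

In tabular MDPs the whole bound is polynomial, since $m=3$ gives $\kappa=\mathcal O(SAH\iota^3/\delta)$. Taking $m$ of order $\log(SAH/\delta)+\log\log K$ makes $\kappa\le2$. The guarantee of Anonymous (2026) needs order $SA\log(HK/\delta)$ members in this case.

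For general features, $\kappa$ is exponential in $b/(m-2)$. The three-member guarantee then concerns the rate in $K$, and its constant can be very large.

The next theorem shows that both the number three and the dependence on $\delta$ are sharp. Fix $\phi$ and $H$. An *instance* is a linear MDP with this feature map and horizon, together with a rule for the initial states. Define the optimally tuned worst-case quantile and mean by
$$\mathsf Q_m=\inf_{\eta,\alpha}\ \sup_{\text{instances}}\ \inf\{x:\Pr(\mathrm{Regret}(K)>x)\le\delta\},\qquad \mathsf E_m=\inf_{\eta,\alpha}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Regret}(K).$$

**Theorem 2 (Rates for constant ensembles).** *For each $m$ there are $\delta_m,C_m>0$ such that the following holds for all large $K$ and all $\delta\in[1/K,\delta_m]$. Up to polylogarithmic factors, the rates below are upper bounds for every finite feature map and horizon. They are also lower bounds for a feature map with three states, two actions and $d=H=2$, with initial states fixed in advance.*

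| Members | $\mathsf Q_m$ | $\mathsf E_m$ |
|---|---|---|
| $m=1$ | $K^{2/3}$ | $K^{2/3}$ |
| $m=2$ | between $K^{2/3-C_m\delta}$ and $K^{2/3}$ | $K^{2/3}$ |
| $m\ge3$ | $\min\{\delta^{-1/(m-2)}\sqrt K,\ K^{2/3}\}$ | $K^{m/(2m-1)}$ |

**Discussion of Theorem 2.** Truncation alone, with $\eta=0$, achieves the rate $K^{2/3}$. One or two members thus do not improve the exponent of the expected regret at all. Further members lower it to $3/5,\,4/7,\,5/9,\dots$, and no constant ensemble reaches $1/2$.

**Remark 1 (Signed mode).** The absolute value is essential. In the signed mode, for every constant $m$ and every $(\eta,\alpha)$, some instance has regret $\Omega(K^{2/3})$ with probability bounded away from zero (Lemma 3).

**Remark 2 (Scope of the lower bounds).** The lower bounds concern the family in Section 3. They do not cover a regularizer that grows with $K$, a separately tuned initial scale, or two widely separated thresholds. Each of these can act as an additional count-based bonus.

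### 4.2 Regret Analysis

#### 4.2.1 Three or more members

**Step 1. Regret when the ensemble may collapse.** Let $\mathcal B$ be the event that, for some $k\in[K]$, $h\in[H]$ and $\psi\in\Psi$,
$$\frac1m\sum_{j=1}^m\big|\psi^\top\Lambda_{k,h}^{-1}z_{k,h}^j\big|<\beta\,\|\psi\|_{\Lambda_{k,h}^{-1}}.$$
Outside $\mathcal B$, the ensemble-average optimism argument of Anonymous (2026) applies. On $\mathcal B$, truncation limits the loss.

**Lemma 1.** *Let $m\ge1$ and $\alpha\bar\beta\le1$. With probability at least $1-3\delta/8$,*
$$\mathrm{Regret}(K)\le C\Big(\bar\beta H\sqrt{dK\iota}+\frac{dH^2\iota}{\alpha^2}\Big)+KH\alpha\beta\,\mathbb 1_{\mathcal B}.$$

**Step 2. A small-ball inequality.** The following lemma bounds $\Pr(\mathcal B)$ and is our main technical result.

**Lemma 2.** *Let $m\ge3$. Let $\Psi'$ be a set of at most $b$ vectors in the unit ball of $\mathbb R^D$ that contains $e_1,\dots,e_D$. Let $(\mathcal H_t)$ be a filtration, and suppose that for $t\in[n]$:*

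- *$x_t\in\Psi'\cup\{0\}$ is $\mathcal H_{t-1}$-measurable, with $x_t=e_t$ for $t\le D$;*
- *$\zeta_t\sim\mathcal N(0,I_m)$ is $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$.*

*Put $G_t=\sum_{i\le t}x_ix_i^\top$ and $Z_t=\sum_{i\le t}x_i\zeta_i^\top$. For every fixed $x\ne0$, $\epsilon\ge1/n$, $\delta'\in(0,1)$ and $\iota\ge\log(mn/\delta')$,*
$$\Pr\Big(\exists\,t\in[D,n]:\ \|Z_t^\top G_t^{-1}x\|\le\epsilon\|x\|_{G_t^{-1}}\Big)\le\delta'+5(2mb\iota)^{3b}(2\epsilon)^{m-2}.$$

The usual approach covers the random direction $G_t^{-1}x$ by a net. This costs a factor of at least $\epsilon^{-(D-1)}$ and so forces $m>D$. We cover only the sample counts, at a precision that is polylogarithmic in $n$.

Given approximate final counts, we pad the Gram matrix as if those samples had been collected from the start. The padded prediction agrees with the true one at the time of interest. Its increments have the form $\sigma_t(\zeta_t-\omega_t)$, so noise and drift share the same scalar coefficient. Moreover, $\omega_t$ is nonzero only for samples in excess of the guessed counts. A change of measure then removes the drift at constant cost. What remains is an isotropic Gaussian martingale in $\mathbb R^m$, to which classical transience applies.

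#### 4.2.2 Lower bounds

Suppose the perturbations of the optimal action reach a small ball while its empirical value is too low. No member selects the action again, so its perturbations never move. Making this event rare requires a large $\eta$, and making it harmless requires a small $\alpha$. Both choices are costly on other instances.

**Lemma 3.** *Fix $m$. There is $c\in(0,1)$ such that the following holds for all large $K$ and the three-state feature map of Appendix B.3.3. Let $\kappa\in[1,K^{1/6}]$ and $R=\kappa\sqrt K$.*

1. *If $\eta>\kappa$ or $\alpha^{-2}>R$, then on some instance $\mathrm{Regret}(K)\ge cR$ with probability at least $c$.*
2. *Otherwise, for each integer $\ell\in[2,K^{1/6}]$, on some instance $\mathrm{Regret}(K)\ge cK/\sqrt{\ell R}$ with probability at least $c\,p_m$, where*
$$p_1=1,\qquad p_2=\frac{\log\ell}{\log K},\qquad p_m=\kappa^{-(m-2)}\quad(m\ge3).$$

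*In the signed mode, part 1 holds unchanged, and part 2 holds for $\ell=2$ with $p_m$ replaced by $1$.*

## 5 CONCLUSION

For finite feature maps, the absolute mode of ES-LSVI needs exactly three members to achieve $\widetilde{\mathcal O}(\sqrt K)$ regret at every fixed confidence level. Additional members improve the tail of the regret, at a rate set by the hitting probability of a small ball in $\mathbb R^m$. We have not determined the best dependence on the feature map when $m$ is much smaller than $b$. Remark 3 in the appendix shows that the factor in Lemma 2 cannot be made polynomial.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Provably efficient ensemble sampling for reinforcement learning. Submitted to ICLR 2027, 2026.

J. T. Ash, C. Zhang, S. Goel, A. Krishnamurthy, and S. Kakade. Anti-concentrated confidence bonuses for scalable exploration. *ICLR*, 2022.

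A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.

A. Dvoretzky and P. Erdős. Some problems on random walk in space. *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.

D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. *COLT*, 2026.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Kitamura, S. Liu, and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

H. Lee and M. Oh. Improved regret of linear ensemble sampling. *NeurIPS*, 2024.

X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

I. Osband, C. Blundell, A. Pritzel, and B. Van Roy. Deep exploration via bootstrapped DQN. *NeurIPS*, 2016.

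G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen*, 84, 1921.

D. Tiapkin et al. Model-free posterior sampling via learning rate randomization. *NeurIPS*, 2023.

A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, and A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*, 2020.

## A RELATED WORK

Table 1: Ensemble sizes sufficient for $\sqrt K$ regret, up to logarithmic factors in the regret, at fixed confidence and horizon. The earlier guarantees have better dependence on the features and on $\delta$ than the last row.

| Work | Setting | Members |
|---|---|---|
| Lee and Oh (2024) | Linear bandit with $N$ arms | $\mathcal O(N\log K)$ |
| Janz et al. (2026) | Linear bandit | $\mathcal O(d\log K)$ |
| Hwang and Oh (2026) | Linear bandit, with refreshes | $\mathcal O(d\log d+d\log\log K)$ |
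| Anonymous (2026) | Linear MDP | $\mathcal O(d\log K)$ |
| Theorem 1 | Linear MDP, finitely many features | $3$ |

**Absolute perturbations.** Kitamura et al. (2026) show that freshly sampled absolute perturbations give optimism in expectation in linear bandits. Ash et al. (2022) construct bonuses from the largest prediction in an ensemble fitted to noise. The persistent algorithm studied here and the recursion for its ensemble average are due to Anonymous (2026). Its truncation is due to Zanette et al. (2020). Lemma 1 adapts the arguments of these last two papers.

**Ensemble size.** In tabular MDPs, Tiapkin et al. (2023) and Cassel and Rosenberg (2026) aggregate logarithmically many estimates and obtain better dependence on $S$, $A$ and $H$ than we do. The $d/2$ lower bound of Janz et al. (2026) concerns signed sampling on an infinite action set, so it is consistent with Theorem 1.

**Techniques.** Janz et al. (2026) represent the ensemble's projection on a fixed direction as Brownian motion and then cover the directions. Union bounds over count vectors appear in Lu and Van Roy (2017). The transience and hitting estimates we use are classical (Pólya, 1921; Dvoretzky and Erdős, 1951), and our change of measure is the discrete Girsanov transform. The new step is the padding, which makes these estimates apply to a data-dependent direction.

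## B THEORETICAL GUARANTEES

### B.1 Upper Bounds

Let $m\ge3$ and $\eta=2m\beta\kappa$ for some $\kappa\in[1,K/2]$. We first show that
$$\Pr(\mathcal B)\le\frac\delta8+\frac L2\,\kappa^{-(m-2)}.\tag{1}$$

Fix $h$ and $\psi\in\Psi$. Let $\Psi'$ be the block of $\psi$, supported on $D\le b$ coordinates. Since $\Lambda_{k,h}$ is block diagonal, we may restrict to these coordinates. We apply Lemma 2 with the following design.

- The first $D$ rounds reveal the corresponding coordinates of $(g_h^j/\eta)_{j\in[m]}$.
- In round $D+k$, the design vector is $\phi_{k,h}\mathbb 1\{\phi_{k,h}\in\Psi'\}$ and the noise is $(\xi_{k,h}^j/\eta)_{j\in[m]}$.
- Zero vectors extend the sequence to length $n=K+d$.

Take $x=\psi$, $\epsilon=1/(2\kappa)$ and $\delta'=\delta/(8NH)$. Then $\epsilon\ge1/n$ and $\iota\ge\log(mn/\delta')$. The Euclidean norm is at most the $\ell_1$ norm, and $m\beta=\eta\epsilon$. Hence the inequality defining $\mathcal B$ for $(h,\psi)$ implies the event in Lemma 2. A union bound over the $NH$ pairs gives (1).

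*Proof of Theorem 1.* If $\kappa>K/2$, the claim follows from $\mathrm{Regret}(K)\le KH$. Otherwise (1) gives $\Pr(\mathcal B)\le5\delta/8$. Apply Lemma 1 and substitute $1/\alpha=\bar\beta=\mathcal O(m\kappa H\sqrt{Nd}\,\iota)$. ∎

*Proof of the upper bounds in Theorem 2.* For any $m$, take $\eta\in[0,1]$ and $\alpha=K^{-1/3}/\bar\beta$. Lemma 1 with failure parameter $1/K$ and $\mathbb 1_{\mathcal B}\le1$ bounds both $\mathsf Q_m$ and $\mathsf E_m$ by $\widetilde{\mathcal O}(K^{2/3})$.

Now let $m\ge3$. If $\delta^{-1/(m-2)}\le K^{1/6}$, Theorem 1 gives $\mathsf Q_m=\widetilde{\mathcal O}(\delta^{-1/(m-2)}\sqrt K)$.

For the mean, take $\delta=1/K$, $\kappa=K^{1/(4m-2)}$ and $R=\kappa\sqrt K$. These satisfy
$$R=K^{m/(2m-1)}=KR^{-1/2}\kappa^{-(m-2)}.\tag{2}$$
Set $\eta=2m\beta\kappa$ and $\alpha=\min\{R^{-1/2},1/\bar\beta\}$. Then $\bar\beta\sqrt K$ and $\alpha^{-2}$ are both $\widetilde{\mathcal O}(R)$. By Lemma 1, (1) and (2),
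$$\mathbb E\,\mathrm{Regret}(K)\le\widetilde{\mathcal O}(R)+KH\beta R^{-1/2}\Pr(\mathcal B)+KH\delta=\widetilde{\mathcal O}(R).\qquad∎$$

### B.2 Lower Bounds

*Proof of the lower bounds in Theorem 2.* Let $c$ be the constant of Lemma 3 and put $\delta_m=c/24$. In that lemma $R\le K^{2/3}$, so $K/\sqrt R\ge R$. Each choice below gives the stated regret with probability at least $2\delta$, whichever part of the lemma applies.

- For $m\ge3$, take $\ell=2$ and $\kappa=\min\{K^{1/6},(c/(2\delta))^{1/(m-2)}\}$. The regret is $\Omega(\kappa\sqrt K)$.
- For $m=1$, take $\ell=2$ and $\kappa=K^{1/6}$. The regret is $\Omega(K^{2/3})$.
- For $m=2$, take $\ell=\lceil K^{2\delta/c}\rceil$ and $\kappa=K^{1/6}$. The regret is $\Omega(K^{2/3-\delta/c})$.

For the mean, $\ell=2$ gives $\mathsf E_m=\Omega(\min\{R,\,p_mK/\sqrt R\})$. For $m\le2$, take $\kappa=K^{1/6}$. For $m\ge3$, take $\kappa=K^{1/(4m-2)}$ and use (2). ∎

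### B.3 Proof of Technical Lemmas

#### B.3.1 Proof of Lemma 1

**Concentration.** Regard $g_h^j$ as $d$ noise samples with features $e_1,\dots,e_d$. Since $I+\Lambda_{k,h}\preceq2\Lambda_{k,h}$, Lemma 4 and a union bound give, with probability at least $1-\delta/8$,
$$\|z_{k,h}^j\|_{\Lambda_{k,h}^{-1}}\le3\eta\sqrt{d\iota}\qquad\text{for all }k,h,j.$$
For $U\subseteq\Psi$, let $f_U(s)=\mathbb 1\{\phi(s,a)\in U\text{ for some }a\}$. Define
$$M_{k,h}(V)=\sum_{i<k}\phi_{i,h}\big[V(s_{i,h+1})-(P_hV)(s_{i,h},a_{i,h})\big].$$
Lemma 4 and a union bound over the $H2^N$ pairs $(h,U)$ give, with probability at least $1-\delta/8$,
$$\|M_{k,h}(f_U)\|_{\Lambda_{k,h}^{-1}}\le2\sqrt{N\iota}\qquad\text{for all }k,h,U.$$
We work on these two events.

**Bounded values and residuals.** We show by backward induction that $|V_{k,h}^j-V_h^*|\le B_h$. This holds at $h=H+1$. Suppose it holds at $h+1$, and write $V=V_{k,h+1}^j$, so that $-H\le V\le2H$.

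The estimated action values depend on $(s,a)$ only through its feature. Each function $\mathbb 1\{V>t\}$ is therefore some $f_U$. Since $V=-H+\int_{-H}^{2H}\mathbb 1\{V>t\}\,dt$, we obtain $\|M_{k,h}(V)\|_{\Lambda_{k,h}^{-1}}\le6H\sqrt{N\iota}$.

The vector $w=\theta_h+\int V\,d\mu_h$ has norm at most $3H\sqrt d$, and $\hat w_{k,h}^j-w=\Lambda_{k,h}^{-1}(M_{k,h}(V)-w)$. With $u=\|\phi\|_{\Lambda_{k,h}^{-1}}$, it follows that
$$|\phi^\top\hat w_{k,h}^j-r_h-P_hV|\le\beta u,\qquad |\widetilde Q_{k,h}^j-r_h-P_hV|\le\bar\beta u.\tag{3}$$
If $\nu(u)>0$, then $\bar\beta u\le1$, so $\widetilde Q_{k,h}^j$ is within $B_h$ of $Q_h^*$. The default value $B_h$ is also within $B_h$ of $Q_h^*$. Taking convex combinations and maximizing over actions completes the induction.

Since $|B_h-r_h-P_hV|\le2H$, we also obtain
$$|Q_{k,h}^j-r_h-P_hV_{k,h+1}^j|\le\bar\beta u+2H\,\mathbb 1\{u>\alpha/2\}.\tag{4}$$

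**Ensemble averages.** Let $\bar V_{k,h}=\frac1m\sum_jV_{k,h}^j$. We claim that
$$\bar V_{k,h}\ge V_h^*-B_h\alpha\beta\,\mathbb 1_{\mathcal B}.\tag{5}$$
Assume this at $h+1$. Wherever $\nu(u)>0$ we have $u<\alpha$, so (3) and the definition of $\mathcal B$ give
$$\frac1m\sum_j\widetilde Q_{k,h}^j\ \ge\ r_h+P_h\bar V_{k,h+1}-\alpha\beta\,\mathbb 1_{\mathcal B}\ \ge\ Q_h^*-B_h\alpha\beta\,\mathbb 1_{\mathcal B}.$$
The weight $\nu(u)$ is common to all members, and $B_h\ge Q_h^*$. Hence the final lower bound holds everywhere for $\frac1m\sum_jQ_{k,h}^j$. Evaluating at an optimal action proves (5).

**Summation.** Let $u_{k,h}=\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}$, and let $\mathcal F_k$ be the history just before $J_k$ is drawn. Define
$$X_k=(V_1^*-V_1^{\pi_k})(s_{k,1})-\sum_{h=1}^H\big(\bar\beta u_{k,h}+2H\,\mathbb 1\{u_{k,h}>\alpha/2\}\big).$$
The difference $(V_{k,1}^{J_k}-V_1^{\pi_k})(s_{k,1})$ is the expected sum of the Bellman residuals along $\pi_k$. Averaging over $J_k$ and using (4) and (5) gives $\mathbb E[X_k\mid\mathcal F_k]\le H\alpha\beta\,\mathbb 1_{\mathcal B}$ on our two events.

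On the whole probability space, $X_k$ lies in a fixed interval of length at most $2H\bar\beta$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/8$,
$$\sum_k\big(X_k-\mathbb E[X_k\mid\mathcal F_k]\big)\le2H\bar\beta\sqrt{K\iota}.$$
Finally, Lemma 4 gives $\sum_ku_{k,h}^2\le2d\iota$. Thus $\sum_ku_{k,h}\le\sqrt{2dK\iota}$, and $u_{k,h}>\alpha/2$ for at most $8d\iota/\alpha^2$ values of $k$. Summing over $h$ proves the lemma. ∎

#### B.3.2 Proof of Lemma 2

Set $p=m\iota>1$ and $\gamma=1/(6m^2b^2\iota^2)$. Apply Lemma 4 to each column of $Z_t$. Since $D\le b$, there is an event $\mathcal E$ of probability at least $1-\delta'$ on which
$$\|(I+G_t)^{-1/2}Z_t\|_F^2\le3mb\iota\qquad\text{for all }t\le n.\tag{6}$$

**Covering the counts.** Let $n_t(\psi)$ be the number of $i\le t$ with $x_i=\psi$. Consider the grid consisting of $0$ and the integers $\lceil(1+\gamma)^\ell\rceil\le n$ for $\ell=0,1,\dots$. Its size is at most $2+2\iota/\gamma\le(2mb\iota)^3$.

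For each $t\in[D,n]$ there is a vector $q=(q_\psi)_{\psi\in\Psi'}$ of grid points, with every $q_{e_i}\ge1$, such that
$$q_\psi\le n_t(\psi)\le(1+\gamma)q_\psi\qquad\text{for all }\psi\in\Psi'.\tag{7}$$
There are at most $(2mb\iota)^{3b}$ such vectors. Fix one of them deterministically. Let $F_q$ be the event that $\mathcal E$ holds and some $t$ satisfies both (7) and $\|Z_t^\top G_t^{-1}x\|\le\epsilon\|x\|_{G_t^{-1}}$. It suffices to prove $\Pr(F_q)\le5(2\epsilon)^{m-2}$.

**Padding.** For $0\le i\le n$, define
$$A_i=\sum_{\psi\in\Psi'}\max\{q_\psi,n_i(\psi)\}\,\psi\psi^\top,\qquad v_i=A_i^{-1}x,\qquad y_i=Z_i^\top v_i .$$
The matrix $A_0\succeq I$ and the number $u=\|x\|_{A_0^{-1}}$ are deterministic, and $y_0=0$.

We have $A_i=A_{i-1}+\chi_ix_ix_i^\top$, where $\chi_i$ indicates that $x_i\neq0$ and $n_i(x_i)>q_{x_i}$. Consequently $v_i-v_{i-1}=-\chi_iA_{i-1}^{-1}x_i\,(x_i^\top v_i)$. This gives the identity
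$$y_i-y_{i-1}=\sigma_i(\zeta_i-\omega_i),\qquad \sigma_i=x_i^\top v_i,\qquad \omega_i=\chi_iZ_{i-1}^\top A_{i-1}^{-1}x_i.\tag{8}$$
Both $\sigma_i$ and $\omega_i$ are $\mathcal H_{i-1}$-measurable.

**Consequences of $F_q$.** Suppose $F_q$ occurs at time $t$. By (7), $A_t=G_t$, and $A_0\preceq A_i\preceq(1+\gamma)A_0$ for all $i\le t$. In particular,
$$\|y_t\|\le\epsilon u.\tag{9}$$

The drift is small. Indeed, $A_{i-1}\succeq\frac12(I+G_{i-1})$, so (6) gives $\|\omega_i\|^2\le6mb\iota\,\chi_i\|x_i\|_{A_0^{-1}}^2$. Summing over $i$,
$$\sum_{i\le t}\|\omega_i\|^2\le6mb\iota\,\operatorname{tr}\big(A_0^{-1}(A_t-A_0)\big)\le6mb^2\iota\gamma=\frac1p.\tag{10}$$

The accumulated variance is large. For $i\le t$ we have $\|v_i-v_0\|_{A_0}\le\gamma u$. We also have
$$\sum_{i\le t}(x_i^\top v_0)^2=\|v_0\|_{G_t}^2\ge u^2,\qquad \sum_{i\le t}\|x_i\|_{A_0^{-1}}^2=\operatorname{tr}(A_0^{-1}G_t)\le2D .$$
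The triangle inequality in $\mathbb R^t$ now gives
$$\Big(\sum_{i\le t}\sigma_i^2\Big)^{1/2}\ge u-\gamma u\sqrt{2D}\ge\frac u2.\tag{11}$$

**Removing the drift.** Let
$$\omega_i'=\omega_i\,\mathbb 1\Big\{\sum_{l\le i}\|\omega_l\|^2\le1/p\Big\},\qquad \zeta_i'=\zeta_i-\omega_i',\qquad y_t'=\sum_{i\le t}\sigma_i\zeta_i'.$$
The sequence $\omega_i'$ is predictable, and $\sum_{i\le n}\|\omega_i'\|^2\le1/p$ always. By (8)–(11), $F_q$ is contained in
$$F'=\Big\{\exists\,t\le n:\ \sum_{i\le t}\sigma_i^2\ge u^2/4\ \text{ and }\ \|y_t'\|\le\epsilon u\Big\}.$$
Define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\Pr}=\exp\Big(\sum_{i\le n}\langle\omega_i',\zeta_i\rangle-\frac12\sum_{i\le n}\|\omega_i'\|^2\Big).$$
Under $\mathbb Q$, each $\zeta_i'$ is standard Gaussian given $\mathcal H_{i-1}$. Lemma 5 therefore gives $\mathbb Q(F')\le(2\epsilon)^{m-2}$.

Since $\exp\big(-p\sum_i\langle\omega_i',\zeta_i'\rangle-\frac{p^2}2\sum_i\|\omega_i'\|^2\big)$ has $\mathbb Q$-mean one,
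$$\mathbb E_{\mathbb Q}\Big(\frac{d\Pr}{d\mathbb Q}\Big)^p=\mathbb E_{\mathbb Q}\exp\Big(-p\sum_i\langle\omega_i',\zeta_i'\rangle-\frac p2\sum_i\|\omega_i'\|^2\Big)\le e^{p/2}.$$
Hölder's inequality and $(2\epsilon)^{m-2}\ge n^{-m}\ge e^{-p}$ yield
$$\Pr(F')\le e^{1/2}\big((2\epsilon)^{m-2}\big)^{1-1/p}\le e^{3/2}(2\epsilon)^{m-2}\le5(2\epsilon)^{m-2}.\qquad∎$$

**Remark 3 (The prefactor cannot be polynomial).** Use coordinates $0,\dots,M$ and target $x=e_0$, and let $g_0,\dots,g_M\in\mathbb R^m$ be the initial noise vectors. For $\ell=1,\dots,M$, sample $(e_\ell+\rho_\ell e_0)/2$ once, with noise $\zeta_\ell$ and $\rho_\ell\in\{\pm1,\pm\frac12,\dots,\pm2^{-M}\}$. This uses $b=\mathcal O(M^2)$ vectors.

A Schur complement shows that after $\ell$ samples, $\|Z^\top G^{-1}x\|/\|x\|_{G^{-1}}\le\|Y_\ell\|$, where
$$Y_\ell=g_0+\frac15\sum_{i\le\ell}\rho_i(2\zeta_i-g_i).$$
Continue while $m2^{-M}\le\|Y_{\ell-1}\|\le2m$. Give $\rho_\ell$ the sign of $\langle Y_{\ell-1},g_\ell\rangle$ and a magnitude between $\|Y_{\ell-1}\|/(2m)$ and $\|Y_{\ell-1}\|/m$. Then
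$$\mathbb E\big[\|Y_\ell\|^2\mid Y_0,\dots,Y_{\ell-1}\big]=\|Y_{\ell-1}\|^2-\tfrac25\sqrt{\tfrac2\pi}\,|\rho_\ell|\,\|Y_{\ell-1}\|+\tfrac m5\rho_\ell^2\le\big(1-\tfrac1{10m}\big)\|Y_{\ell-1}\|^2 .$$
By Ville's and Markov's inequalities, some $\|Y_\ell\|$ is at most $2me^{-M/(20m)}$ with probability at least $1-1/(2m)$. Appending zero vectors up to $n=\lceil e^M\rceil$ rules out a prefactor polynomial in $b$ and $\iota$.

#### B.3.3 Proof of Lemma 3

The states are $\{0,1,2\}$, the actions are $\{1,2\}$, and $d=H=2$. Let $\phi(0,a)=e_a$, and let $\phi(s,a)=e_s$ for $s\in\{1,2\}$. Label the actions so that ties favor action 1. Assigning a reward in $[0,1]$ and a next-state distribution to each feature at each step defines a linear MDP.

Each $\Lambda_{k,h}$ is diagonal. We call its $i$th entry the *counter* of $(h,i)$; it equals one plus the number of samples. Generate the perturbations in advance, using independent standard Gaussian random walks $W_{h,i}$ in $\mathbb R^m$. At counter $n$, the projected perturbation of member $j$ is $\eta W_{h,i}^j(n)/n$. Its estimate equals $B_h$ if $n\le\alpha^{-2}$ and is untruncated if $n\ge4\alpha^{-2}$. Constants below may depend on $m$, and $K$ is large.

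**Part 1, with $\alpha^{-2}>R$.** Start every episode in state 0. Give $(e_1,e_2)$ rewards $(0,1)$ at step 1 and zero rewards at step 2. In the first $\lfloor R\rfloor$ episodes both actions have the default value, so the agent takes action 1. The regret is at least $\lfloor R\rfloor$.

**Part 1, with $\alpha^{-2}\le R$ and $\eta>\kappa$.** Use step-1 rewards $(0,\kappa/\sqrt K)$, let both features lead to state 1, and use zero rewards at step 2. Start $\lfloor K/3\rfloor$ episodes in state 1, then as many in state 2, and the rest in state 0.

In the last phase, the counters of $(1,1)$, $(1,2)$ and $(2,1)$ lie in $[K/3,K]$, so their estimates are untruncated. By Donsker's theorem, with probability bounded away from zero,
$$W_{1,1}^j(n)\ge6\sqrt K,\qquad |W_{1,2}^j(n)|\le\sqrt K,\qquad |W_{2,1}^j(n)|\le\sqrt K$$
for all $j$ and all $n\in[K/3,K]$.

On this event the common continuation value has magnitude at most $3\eta/\sqrt K$. Its coefficients in the two step-1 estimates differ by at most $3/K$. Every member therefore prefers action 1, by a margin of at least
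$$\frac{6\eta-3\eta-\kappa-9\eta/K}{\sqrt K}>0.$$
The regret is at least $R/3$.

**Part 2.** Here $\eta\le\kappa$ and $\alpha^{-2}\le R$. Put
$$n_0=\lceil4R\rceil,\qquad n_1=\ell n_0=\mathcal O(K^{5/6}),\qquad \rho=\sqrt{n_0}/\kappa\in[1,\sqrt{n_0}].$$
Use rewards $(n_1^{-1/2},0)$ at step 1 and $(1,0)$ at step 2. Both step-1 features lead to state 1 or state 2 with equal probability. Start the first $\lfloor K/2\rfloor$ episodes in state 2 and the rest in state 0, where action 1 is optimal.

Generate the transitions in advance as well, coding state 1 as $+\frac12$ and state 2 as $-\frac12$. Let $T_i(n)$ be the sum of the first $n-1$ outcomes of feature $e_i$.

Let $\mathcal G$ be the event that $|T_2(n)|\le\sqrt K$ and $|W_{h,i}^j(n)|\le\sqrt K$ for all $n\le K$, all $j$ and all $(h,i)\ne(1,1)$. By Donsker's theorem, its probability is bounded away from zero. It is independent of $(W_{1,1},T_1)$.

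On $\mathcal G$, both step-2 counters are at least $K/5$ throughout the second phase. The values $V_{k,2}^j(1)$ and $V_{k,2}^j(2)$ are then within $\mathcal O(K^{-1/3})$ of $1$ and $0$. So their mean $v$ lies in $[0,1]$, and their difference $\Delta$ lies in $[\frac12,2]$. At counter $n\ge n_0$, the step-1 estimate is
$$Q_{k,1}^j(0,i)=\frac{(n-1)\big(r_1(0,i)+v\big)+\Delta\,T_i(n)+\eta|W_{1,i}^j(n)|}{n}.$$
The counter of action 2 is at least $K/2$. Hence, in every episode of the second phase,
$$Q_{k,1}^j(0,2)\ge v-\frac6{\sqrt K}\ge v-\frac1{\sqrt{n_1}}.\tag{12}$$

Let $\tau$ be the first $n\in[n_0,n_1]$ with $\|W_{1,1}(n)\|\le\rho$. By Lemma 6, $\tau$ exists with probability $\Omega(p_m)$. It is independent of $T_1$. By the central limit theorem, given $\tau$, the event $T_1(\tau)\le-20\sqrt\tau$ has probability bounded away from zero.

Suppose all these events occur. Whenever the counter of action 1 equals $\tau$, the bound $\eta\rho\le\sqrt\tau$ gives
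$$Q_{k,1}^j(0,1)\le v+\frac{1-10+1}{\sqrt\tau}\le v-\frac8{\sqrt{n_1}}\qquad\text{for every }j.\tag{13}$$
By (12) and (13), this counter can never pass $\tau$. Action 1 is thus played fewer than $n_1$ times, and
$$\mathrm{Regret}(K)\ge\frac{K/2-n_1}{\sqrt{n_1}}=\Omega\Big(\frac K{\sqrt{\ell R}}\Big).$$

**Signed mode.** Both arguments for part 1 apply as written. For part 2, take $\ell=2$ and $\tau=n_0$. Replace the hitting event by $\{W_{1,1}^j(n_0)\le0\text{ for all }j\}$, which has probability $2^{-m}$. Then (13) still holds.

The bound (12) loses at most $2\kappa/\sqrt K\le6/\sqrt{n_1}$, where we used $\kappa^2R\le K$ and $n_1\le9R$. Action 2 is still strictly preferred, so the same conclusion follows. ∎

## C AUXILIARY LEMMAS

**Lemma 4** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). *Let $x_t\in\mathbb R^D$ be predictable with $\|x_t\|\le1$. Let $\varepsilon_t$ be adapted and conditionally $1$-sub-Gaussian, and put $\Sigma_t=I+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta$, for all $t$,*
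$$\Big\|\sum_{i\le t}x_i\varepsilon_i\Big\|_{\Sigma_t^{-1}}^2\le D\log(1+t)+2\log\frac1\delta .$$
*Moreover, $\sum_{i\le t}\|x_i\|_{\Sigma_{i-1}^{-1}}^2\le2D\log(1+t)$ always.*

The next two lemmas are standard. We include proofs of the forms we use.

**Lemma 5.** *Let $m\ge3$ and $y_t=\sum_{i\le t}\sigma_i\zeta_i$, where the scalars $\sigma_i$ are predictable and $\zeta_i$ is conditionally $\mathcal N(0,I_m)$. For $r,s>0$,*
$$\Pr\Big(\exists\,t:\ \sum_{i\le t}\sigma_i^2\ge s\ \text{ and }\ \|y_t\|\le r\Big)\le(r/\sqrt s)^{m-2}.$$

*Proof.* Let $U(y,a)=\int_a^\infty\tau^{-m/2}e^{-\|y\|^2/(2\tau)}\,d\tau$. This function is decreasing in $a$, and Gaussian convolution gives $\mathbb E\,U(y+\sigma\zeta,a)=U(y,a+\sigma^2)$. Hence $U\big(y_t,(s-\sum_{i\le t}\sigma_i^2)_+\big)$ is a nonnegative supermartingale.

It starts at $s^{1-m/2}/(m/2-1)$. On the stated event it reaches at least $2^{m/2-1}\Gamma(m/2-1)\,r^{2-m}$. The claim follows from Ville's inequality and $2^{m/2-1}\Gamma(m/2)\ge1$. ∎

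**Lemma 6.** *Let $W$ be a standard Gaussian random walk in $\mathbb R^m$. Suppose $1\le\rho\le\sqrt{n_0}$ and $n_1\ge2n_0$. The probability that $\|W(n)\|\le\rho$ for some $n\in[n_0,n_1]$ is at least a constant depending on $m$ times*
$$1\quad(m=1),\qquad \frac{\log(n_1/n_0)}{\log n_1}\quad(m=2),\qquad \Big(\frac{\rho}{\sqrt{n_0}}\Big)^{m-2}\quad(m\ge3).$$

*Proof.* The expected number of visits to the ball during $[n_0,n_1]$ is $\Omega\big(\sum_{n=n_0}^{n_1}\rho^mn^{-m/2}\big)$. In the three cases, this is at least of order $\rho\sqrt{n_1}$, $\rho^2\log(n_1/n_0)$ and $\rho^mn_0^{1-m/2}$.

By the strong Markov property, the expected number of visits given at least one is at most $1+\sum_{t=1}^{n_1}\min\{1,\rho^mt^{-m/2}\}$. In the three cases, this is at most of order $\rho\sqrt{n_1}$, $\rho^2\log n_1$ and $\rho^2$. The hitting probability is the ratio of the two expectations. ∎
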